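# A Short Proof of Expedient Behavior in the Nonstationary Random Environment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the theorem of Tsuji, Mizumoto, Toyoda, and Tanaka on the expediency of Tsetlin's two-state automaton against a probabilistic automaton with two inputs and two states. Every penalty leaves the environment in the same state and makes the automaton change its action, so the intervals between penalties are independent. Provided that each input has a positive probability of taking the environment from the nonpenalty state to the penalty state, the law of large numbers gives the limiting penalty ratio exactly. It is the harmonic mean of the two ratios obtained with constant inputs. A necessary and sufficient condition for expediency follows under the same proviso, and the original theorem is a special case.

## 1. INTRODUCTION

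Tsetlin [1] studied finite automata that receive random penalties for their actions, and called an automaton expedient if it is penalized less often than a player who acts at random. His two-state automaton keeps its action after a nonpenalty and changes it after a penalty. Robbins [2] had analyzed the same rule for two coins. In both works the penalty probability of each action is constant.

Tsuji, Mizumoto, Toyoda, and Tanaka [3] gave the environment a memory by making it a probabilistic automaton. Their main result, Theorem 5 of [3], asserts expediency when the environment is completely isolated in a sense extending that of Yasui and Yajima [4] and satisfies three further conditions. The subject is also treated in Chapter 3 of Tsuji's dissertation [5]. The proof in [3] bounds the state probabilities of a nonstationary chain, expands products of stochastic matrices, and estimates the resulting error terms. We know of no simpler published proof.

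In this paper, the time between successive penalties is computed instead. The proof of the theorem, in Sections 3 and 4, uses the mean of a geometric distribution, the strong Markov property, and the strong law of large numbers. No result of [3] or [4] is used. Section 5, which this proof does not need, recovers the comparison at individual large times that appears inside the proof in [3].

The tools are classical. For an environment without memory, our formula for the penalty ratio is equivalent to that of Robbins [2]. Cutting the play into blocks between changes of action is a standard device for bandit problems with finite memory [6, 7], and Lemma 1 is the two-state case of Kac's formula for return times [8]. Our observation is that the blocks remain independent in the environment of [3], in spite of its memory.

## 2. THE AUTOMATON AND ITS ENVIRONMENT

We recall the model of [3].

**Definition 1.** The *environment* $C$ has inputs $u_1,u_2$, states $t_1,t_2$, initial state $t_1$, and transition matrices

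$$P(u_1)=\begin{pmatrix}1-a&a\\ b&1-b\end{pmatrix},\qquad P(u_2)=\begin{pmatrix}1-c&c\\ d&1-d\end{pmatrix},$$

where $a+b>0$ and $c+d>0$. In each trial it receives an input $u_i$, moves according to $P(u_i)$, and gives a *penalty* if and only if its new state is $t_2$. We write

$$\alpha_0=\frac{a}{a+b},\quad \beta_0=\frac{c}{c+d},\quad \lambda=1-a-b,\quad \mu=1-c-d.$$

**Definition 2.** The *automaton* $A$ has states $s_1,s_2$, either of which may be initial. In state $s_i$ it sends $u_i$ to $C$. It changes its state exactly when it receives a penalty.

**Definition 3.** Let $N_n$ be the number of penalties in the first $n$ trials. The *limiting penalty ratio* $\lim N_n/n$ is denoted by $M(A,C)$ when $A$ chooses the inputs, and by $R(C)$ when they are chosen by independent tosses of a fair coin. The automaton is *expedient* against $C$ if $M(A,C)<R(C)$.

The last definition is needed only to state the hypotheses of [3]. For an input sequence $u^{(1)}u^{(2)}\cdots$, let $p_i(t)$ be the $(1,2)$-element of $P(u^{(1)})\cdots P(u^{(t-1)})P(u_i)$.

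**Definition 4.** Let $k\geqslant2$. The environment is *completely isolated by the $(0,k)$th approximation* if there is an $\epsilon>0$ such that, for all input sequences and all $t$,

$$|p_1(t)-\alpha_0|<\epsilon,\qquad |p_2(t)-\beta_0|<\epsilon,\qquad |\alpha_0-\beta_0|\geqslant k\epsilon. \tag{2.1}$$

## 3. THE LIMITING PENALTY RATIOS

LEMMA 1. *Let a Markov chain on $\{t_1,t_2\}$ move from $t_1$ to $t_2$ with probability $p>0$ and from $t_2$ to $t_1$ with probability $q$. Starting from $t_2$, the mean number of steps until it is next in $t_2$ is $1+q/p$.*

*Proof.* One step is always taken. With probability $q$ it leads to $t_1$, and then a geometric number of further steps, with mean $1/p$, is needed. ∎

THEOREM 1. *If $a,c>0$, then with probability one*

$$M(A,C)=\frac{2\alpha_0\beta_0}{\alpha_0+\beta_0},\qquad R(C)=\frac{a+c}{a+b+c+d}. \tag{3.1}$$

*Proof.* In state $t_1$ the probability of a penalty is at least $\min(a,c)>0$, so almost surely there are infinitely many penalties. Let $T_1<T_2<\cdots$ be their times. Since $T_{N_n}\leqslant n<T_{N_n+1}$ for $n\geqslant T_1$, the ratio $N_n/n$ tends to $1/m$ whenever $T_j/j$ tends to $m$.

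(i) Let $A$ choose the inputs. At time $T_j$ the environment is in $t_2$, and $A$ changes to the other input and keeps it through trial $T_{j+1}$. By the strong Markov property, the intervals $T_{j+1}-T_j$ are independent, and are distributed alternately as the return times to $t_2$ under $P(u_1)$ and under $P(u_2)$. By Lemma 1, their means are $1+b/a=1/\alpha_0$ and $1+d/c=1/\beta_0$. The strong law of large numbers, applied to the odd and the even intervals separately, gives

$$\frac{T_j}{j}\to\frac12\left(\frac1{\alpha_0}+\frac1{\beta_0}\right).$$

(ii) Let the coin choose the inputs. The state of $C$ is then a Markov chain with matrix $\frac12(P(u_1)+P(u_2))$, so the intervals are independent and identically distributed. Lemma 1 and the strong law give

$$\frac{T_j}{j}\to1+\frac{b+d}{a+c}.$$

Taking reciprocals yields (3.1). ∎

## 4. EXPEDIENT BEHAVIOR OF THE AUTOMATON

THEOREM 2. *Let $a,c>0$. Then $A$ is expedient against $C$ if and only if $(a-c)(\alpha_0-\beta_0)>0$. In particular, it is expedient if $\lambda=\mu$ and $\alpha_0\neq\beta_0$.*

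*Proof.* Since $\alpha_0\beta_0(a+b+c+d)=a\beta_0+c\alpha_0$, subtraction in (3.1) gives

$$R(C)-M(A,C)=\frac{(a-c)(\alpha_0-\beta_0)}{(a+b+c+d)(\alpha_0+\beta_0)}. \tag{4.1}$$

If $\lambda=\mu$, then $a-c=(a+b)(\alpha_0-\beta_0)$, so the numerator is $(a+b)(\alpha_0-\beta_0)^2$. ∎

We can now deduce the main theorem of [3].

THEOREM 3 (Tsuji, Mizumoto, Toyoda, and Tanaka [3, Theorem 5]). *Let $C$ be completely isolated by the $(0,k)$th approximation, and suppose that*

(1) $\lambda=\mu\geqslant0$,

(2) $1-\alpha_0-\beta_0\geqslant0$,

(3) $\dfrac{\alpha_0}{k+1}\leqslant\beta_0\leqslant\dfrac{(k-4)\alpha_0}{k}$.

*Then $A$ is expedient against $C$.*

*Proof.* By (2.1), $\alpha_0\neq\beta_0$. Condition (3) then gives $\alpha_0>\beta_0>0$, so $a,c>0$. Since $\lambda=\mu$, Theorem 2 applies. ∎

*Remark.* When $\lambda=\mu$, the second formula in (3.1) reads $R(C)=(\alpha_0+\beta_0)/2$. Thus Theorem 3 comes down to the inequality between the harmonic and the arithmetic mean. Condition (2) and the sign of $\lambda$ play no part, and isolation and condition (3) serve only to make $\alpha_0$ and $\beta_0$ positive and distinct.

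EXAMPLE. The example of [3] has $(a,b,c,d)=(0.4,\,0.55,\,0.2,\,0.75)$. Here

$$M(A,C)=\frac{16}{57}<\frac{18}{57}=R(C).$$

When $\lambda\neq\mu$, the automaton can do worse than the coin. For $(a,b,c,d)=(0.5,\,0.5,\,0.2,\,0.05)$, we have $M(A,C)=8/13>14/25=R(C)$.

## 5. THE PENALTY PROBABILITY AT LARGE TIMES

The proof in [3] passes through a comparison of penalty probabilities at each large time. There the automaton is described by a chain with the time-dependent probabilities $p_i(t)$. Its probability $r(t)$ of being in $s_1$ and its penalty probability $\widetilde M(t)$ satisfy

$$r(t+1)=r(t)(1-p_1(t))+(1-r(t))p_2(t), \tag{5.1}$$

$$\widetilde M(t)=r(t)p_1(t)+(1-r(t))p_2(t). \tag{5.2}$$

This description ignores the correlation between the states of $A$ and $C$, so $\widetilde M(t)$ need not be the penalty probability in the actual interaction. For completeness we prove the comparison for both quantities. The bound on $r(t)$ below is the upper half of Theorem 2 of [3], obtained here from one scalar inequality.

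THEOREM 4. *Assume the hypotheses of Theorem 3.*

(i) *The probability of a penalty in trial $t$ tends to $M(A,C)$ when $A$ chooses the inputs, and to $R(C)$ when the coin does.*

(ii) *For every input sequence and every $r(1)\in[0,1]$, we have $\limsup\widetilde M(t)<R(C)$.*

*Proof.* (i) We have $0<\beta_0<\alpha_0<1$ and $0<a+b=c+d\leqslant1$, so $a,b,c,d\in(0,1)$. The joint state of $A$ and $C$ is a Markov chain. It can follow the cycle

$$(s_1,t_1)\to(s_2,t_2)\to(s_2,t_1)\to(s_1,t_2)\to(s_1,t_1)$$

and can stay at $(s_1,t_1)$, so it is irreducible and aperiodic. So is the chain driven by the coin, whose matrix is positive. The distribution of a finite irreducible aperiodic chain converges [9, Theorem 1.8.3]. Hence in both cases the penalty probabilities converge. Their averages are $E(N_n)/n$, so Theorem 1 and bounded convergence identify the limits.

(ii) Put $S=\alpha_0+\beta_0\in(0,1]$ and $D=\alpha_0-\beta_0>\epsilon$. By (2.1) and (5.1),

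$$r(t+1)\leqslant(1-S)r(t)+\beta_0+\epsilon,\qquad\text{whence}\qquad\limsup r(t)\leqslant\frac{\beta_0+\epsilon}{S}.$$

An input changes the probability $z$ of $t_2$ to $\lambda z+(1-\lambda)\alpha_0$ or to $\lambda z+(1-\lambda)\beta_0$. Since $z$ starts at $0$ and $0\leqslant\lambda<1$, it never exceeds $\alpha_0$. Thus $p_1(t)\leqslant\alpha_0$, and (5.2) gives $\widetilde M(t)\leqslant\beta_0+\epsilon+(D-\epsilon)r(t)$. Therefore

$$\limsup\widetilde M(t)\leqslant\frac{(\beta_0+\epsilon)(2\alpha_0-\epsilon)}{S}<\frac{4\alpha_0\beta_0+4\alpha_0\epsilon}{2S}.$$

We have $D\geqslant k\epsilon$ by (2.1) and $D\geqslant4\alpha_0/k$ by (3), so $4\alpha_0\epsilon\leqslant D^2$. The last fraction is therefore at most $(4\alpha_0\beta_0+D^2)/(2S)=S/2=R(C)$. ∎

The strict bound in (ii) passes to the time averages of $\widetilde M(t)$. Hence Theorem 3 also holds if the limiting penalty ratio is defined through (5.1) and (5.2).

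## 6. CONCLUSION

The expediency theorem of [3] follows from a comparison of mean times between penalties. For two-state environments with $a,c>0$, the same comparison decides expediency in every case.

Environments with more states were proposed for further study in [3]. The argument for $M(A,C)$ extends to any finite number of states if both transition matrices are irreducible and exactly one state gives a penalty. Lemma 1 is then replaced by Kac's formula [8], by which the mean return time to a state is the reciprocal of its stationary probability. So $M(A,C)$ is again the harmonic mean of the two stationary penalty probabilities. With several penalty states the intervals need not be independent, and that case is not treated here.
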